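\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\subspan}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arccot}{arccot}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{{\sc Remark}}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{Nonasymptotic perturbation analysis of an imaginary shift regularization
for ill-conditioned Hermitian-definite generalized eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the matrices of a Hermitian-definite pair $(H,S)$ of order $n$ share a
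near-nullspace, small errors can destroy even the well-conditioned eigenvalues,
and truncating $S$ need not restore them. We show that they can be recovered by
replacing $H$ with $H-\ii\tau I$ in Sylvester's inertia count, where $\tau$
bounds the Hermitian errors. If $S$ is exact, this yields $2n-1$ real numbers
into which the exact eigenvalues are mapped one-to-one, each within $8/\pi$
times its own first-order perturbation bound. Nothing is assumed about gaps,
conditioning or the size of $\tau$. For every list length from $n$ to $2n-1$ our
constant is optimal within a factor of four. If $S$ is an inexact upper bound,
the result holds with $14$ in place of $8/\pi$ for the eigenvalues in a
prescribed interval. We also determine, up to absolute constants, where and with
what multiplicity the pairs compatible with the data can have eigenvalues of a
given condition. The answer is given by the singular values of a regularized
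shift-and-invert operator, and one list of $n$ intervals describes it at all
scales. The analysis assumes exact arithmetic on the perturbed data.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper is concerned with the generalized eigenvalue problem
\begin{equation}\label{eq:ghep}
H_0u=\lambda S_0u,\qquad u^HS_0u=1,
\end{equation}
for Hermitian matrices $H_0$ and $S_0\ge0$ of order $n$, of which only
approximations $H$ and $S$ are known. To first order, an error of norm $\tau$ in
$H_0-\lambda S_0$ moves a simple eigenvalue by at most
\begin{equation}\label{eq:first}
\tau\|u\|^2,
\end{equation}
where $\|\cdot\|$ is the Euclidean or spectral norm. This prediction breaks down
when $H_0$ and $S_0$ are both of size $\tau$ on a common subspace. The errors
then create spurious eigenvalues, and can remove eigenvalues with
$\|u\|\approx1$ altogether \cite{wilkinson}. Since the work of Fix and Heiberger
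\cite{fh}, the aim for such ill-conditioned problems has been to extract the
``stable'' eigenvalues. We ask which eigenvalues these are, and whether the
accuracy \eqref{eq:first} can still be attained for them.

\medskip
Ill-conditioned pairs come from Galerkin methods with nearly dependent basis
functions. Cai, Bai, Pask and Sukumar \cite{hybrid,psdid} meet them in
partition-of-unity finite element calculations of electronic structure, with
near-nullspaces of dimension up to $1000$ and no clear spectral gap. In
\cite{psdid} they analyze a preconditioned steepest descent method with implicit
deflation (PSD-id) built on the indefinite matrix $(H-\sigma S)^{-1}$. Their
analysis treats $H$ and $S$ as exact and measures residuals in the
$S^{-1}$-norm, while their computations are stopped by Euclidean residuals. What
such a computation determines is an instance of our question. The same question
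arises, with much larger errors, in quantum subspace diagonalization \cite{eln}.

\medskip
Our approach is to replace $(H-\sigma S)^{-1}$ by
\[
(H-\sigma S-\ii\tau I)^{-1}.
\]
The imaginary shift is a multiple of $I$, not of $S$. If $H$ and $S$ commute, it
moves each eigenvalue off the real axis by exactly \eqref{eq:first}, so that the
ill-conditioned eigenvalues are taken far from the well-conditioned ones. We
prove that this picture, suitably interpreted, holds for every pair.

\medskip
Classical perturbation theory for definite pairs needs errors smaller than the
Crawford number \cite{stewart}. Mathias and Li \cite{ml} obtain bounds in terms
of individual condition numbers. In the form given in \cite[Sec.~2.1]{eln}, these
lose a factor $n$, need errors below $\lambda_{\min}(S_0)/n$, and need a gap to
apply to a given eigenvalue. Backward stable solvers \cite{chandra,mstewart} do
not address errors that are already in the data. The standard remedy is to
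discard the small eigenvalues of $S$, which is also the starting point of the
Fix--Heiberger reduction \cite{fh,jb}. The closest work to ours is the analysis
of this truncation by Epperly, Lin and Nakatsukasa \cite{eln}. For well separated
eigenvalues of the truncated pair they obtain an error
$O(\tau^{1/(1+\alpha)})$, with a problem-dependent $\alpha\in[0,1/2]$ and a
constant that depends on $n$. They also report that their heuristics for
recognizing spurious eigenvalues were unreliable. For the smallest eigenvalue,
where a minimum principle is available, there are further results on truncation
\cite{kirby} and on real shifts \cite{zhang}. For singular pairs, random
perturbations are known to leave the true eigenvalues nearly intact with high
probability as their size tends to zero \cite{ln,ks}; see also \cite{hmp}.

\medskip
We prove three results. They are deterministic, they cover worst-case Hermitian
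errors and interior eigenvalues, and they need no gap or smallness condition.
\begin{itemize}
\item For $m\ge n$, a smoothed inertia count gives $m$ numbers into which the
exact eigenvalues are mapped one-to-one, with errors at most
$C\frac{m+1}{m+1-n}\tau\|u_i\|^2$ (Theorem~\ref{thm:match}). Here $C=4/\pi$ if
$S$ is exact, and then for $m<2n$ no method can gain more than a factor of four
(Theorem~\ref{thm:lower}). For an inexact $S\ge S_0$ we have $C=7$, for the
eigenvalues in a prescribed interval $[-L,L]$.
\item The singular values of the regularized shift-and-invert operator determine,
up to absolute constants, how close to a point of $[-L,L]$ a pair compatible with
the data can have $k$ jointly well-conditioned eigenvalues. Its singular vectors
approximate the eigenvectors (Theorem~\ref{thm:two} and Lemma~\ref{lem:sin}).
\item One list of exactly $n$ intervals carries this information for all points
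of $[-L,L]$, all $k$ and all scales, again up to absolute constants
(Theorem~\ref{thm:stable}).
\end{itemize}
By contrast, truncation can have an error of order one for every threshold, and
fixed real shifts can have an error of order $\sqrt\tau$.

\medskip
Imaginary shifts have been used against intruder states in quantum chemistry
\cite{fm} and against spectral pollution \cite{marletta}, and the smoothing
behind our count is that of Lloyd's model \cite{lloyd}. The isometry of
Proposition~\ref{prop:basic}(b) and the decomposition of Lemma~\ref{lem:model}
are finite-dimensional cases of the functional model of a dissipative operator
\cite{snf}. Lemma~\ref{lem:carleson} is a case of Carleson's embedding theorem
\cite{garnett}. We include short proofs of these facts.

\medskip
The limits of the results should be kept in mind. The data cannot in general
prove that a reported number is close to an eigenvalue of \eqref{eq:ghep}, since
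the exact pair could be any of the compatible ones. Our converse statements
therefore refer to some compatible pair. The constants in the third result are
large, and we do not analyze rounding errors.

\medskip
Section~\ref{sec:alg} gives the algorithm and its basic properties.
Section~\ref{sec:analysis} contains the first two results and
section~\ref{sec:stable} the third. Examples follow in section~\ref{sec:ex}, and
section~\ref{sec:conclusion} concludes.

\section{Algorithm}\label{sec:alg}
Throughout, the data are Hermitian matrices $H$ and $S>0$ and numbers
$\tau,L>0$. We write $\|v\|_S^2=v^HSv$, $\re A=(A+A^H)/2$ and
$\im A=(A-A^H)/(2\ii)$.

\begin{definition}\label{def:adm}
A Hermitian pair $(H_0,S_0)$ is {\rm admissible} if
\[
0\le S_0\le S\qquad\mbox{and}\qquad \|H-H_0\|+L\|S-S_0\|\le\tau .
\]
An {\rm eigenblock} of size $k$ of this pair consists of a real matrix
$\Lambda=\diag(\lambda_1,\dots,\lambda_k)$ and a matrix $U=[u_1\;\cdots\;u_k]$
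with $H_0U=S_0U\Lambda$ and $U^HS_0U=I_k$.
\end{definition}

The condition $S_0\le S$ is easily arranged. If $H$ and $\widetilde S$
approximate $H_0$ and $S_0>0$ within $\eta_H$ and $\eta_S$, take
$S=\widetilde S+\eta_SI$ and $\tau=\eta_H+2L\eta_S$. For an admissible pair, the
Hermitian matrix $E_\sigma=(H-H_0)-\sigma(S-S_0)$ satisfies
\begin{equation}\label{eq:E}
\|E_\sigma\|\le\tau\qquad\mbox{if $|\sigma|\le L$, and for all real $\sigma$ if $S_0=S$.}
\end{equation}

For $\im z\ge0$ and $v\in\mathbb C^n$ define
\[
T(z)=H-zS-\ii\tau I,\qquad K(z)=T(z)^{-1},\qquad
\hat v(z)=\sqrt{\tau/\pi}\,K(z)Sv .
\]
For real $x$, let $\mu_1(x),\dots,\mu_n(x)$ be the eigenvalues of the Hermitian
matrix $H-xS$. Sylvester's count is the number of negative $\mu_l(x)$. We replace
it by
\begin{equation}\label{eq:N}
N(x)=\frac1\pi\sum_{l=1}^n\arccot\frac{\mu_l(x)}{\tau},
\end{equation}
where $\arccot$ takes values in $(0,\pi)$.

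We also need the matrix $M=S^{-1/2}(H-\ii\tau I)S^{-1/2}$. For real $\sigma$, let
\[
\rho_1(\sigma)\le\dots\le\rho_n(\sigma)
\]
be the singular values of $M-\sigma I$, with orthonormal right singular vectors
$q_1,\dots,q_n$, and put
$\mathcal V_k(\sigma)=S^{-1/2}\subspan\{q_1,\dots,q_k\}$. The numbers
$1/\rho_l(\sigma)$ are the singular values, in the $S$-inner product, of the
regularized shift-and-invert operator $K(\sigma)S$. For $\tau=0$,
$\rho_k(\sigma)$ would be the distance from $\sigma$ to the $k$th nearest
eigenvalue of $(H,S)$.

Algorithm~\ref{alg} has two stages. The first produces approximate eigenvalues.
The second, which is used only in section~\ref{sec:stable}, selects among them
and attaches radii.

\begin{algorithm}
\caption{Spectrum slicing with an imaginary shift}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $H$, $S$, $\tau$ and an integer $m\ge n$ ($m=2n-1$ if stage 2 is run)
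\ENSURE Numbers $t_1<\dots<t_m$ and a list $\mathcal L$ of pairs (center, radius)
\STATE (stage 1) solve $N(t_j)=jn/(m+1)$ for $j=1,\dots,m$
\STATE (stage 2) form all triples $(t,k,R)=(t_j,k,128\rho_k(t_j))$; let $\mathcal L$ be empty
\FOR{each triple $(t,k,R)$, in order of nondecreasing $R$}
\WHILE{fewer than $k$ entries of $\mathcal L$ have their centers in $[t-2R,t+2R]$}
\STATE append $(t,R)$ to $\mathcal L$
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next proposition shows that stage 1 is well defined. It can be carried out by
bisection, with one complex factorization per step.

\begin{proposition}\label{prop:basic}
\begin{itemize}
\item[(a)] For $\im z\ge0$, $K(z)$ exists and $\|K(z)\|\le1/\tau$.
\item[(b)] $\int_{\mathbb R}\hat w(x)^H\hat v(x)\,dx=w^HSv$ for all $v,w$.
\item[(c)] $N$ increases strictly and smoothly from $0$ to $n$. Moreover
$N(x)=-\frac1\pi\sum_l\arg p_l$, where the $p_l$ are the pivots of Gaussian
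elimination without interchanges on $T(x)$, and $\arg p_l\in(-\pi,0)$.
\item[(d)] If $\sum_iSv_iv_i^HS\le S$ and $a<b$, then
$N(b)-N(a)\ge\sum_i\int_a^b\|\hat v_i(x)\|^2dx$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) This follows from $\im T(z)\le-\tau I$.

(b) For real $x$ we have $\im K(x)=\tau K(x)^HK(x)$. At infinity
$K(z)=-S^{-1}/z+O(|z|^{-2})$. Cauchy's theorem on a large half disc gives
$\int_{-r}^rK(x)\,dx\to\ii\pi S^{-1}$. Taking imaginary parts,
$\frac\tau\pi\int K^HK\,dx=S^{-1}$.

(c) The limits of $N$ follow from $S>0$. The function $-\pi N(x)$ is a continuous
argument of $\det T(x)=\prod_l(\mu_l(x)-\ii\tau)$. Hence
\begin{equation}\label{eq:Nprime}
N'(x)=\frac1\pi\im\tr(K(x)S)=\frac\tau\pi\tr\big(K(x)SK(x)^H\big)>0 .
\end{equation}
The number $1/p_l$ is a diagonal entry of the inverse of a leading block of
$T(x)$, so it has positive imaginary part. Thus $\sum_l\arg p_l$ is also a
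continuous argument of $\det T(x)$. Both arguments tend to $0$ as $x\to-\infty$,
so they agree.

(d) Insert the hypothesis in \eqref{eq:Nprime} and integrate.
\end{proof}

\begin{proposition}\label{prop:sing}
Let $c$ be real, $\rho=\rho_k(c)$, $v\in\mathcal V_k(c)$ with $\|v\|_S=1$, and
$g=S^{-1}T(c)v$.
\begin{itemize}
\item[(a)] $\|g\|_S\le\rho$ and $\tau\|v\|^2\le\rho$.
\item[(b)] $(c-z)\hat v(z)=\sqrt{\tau/\pi}\,v-\hat g(z)$ for $\im z\ge0$.
\item[(c)] $\big(\int_{|x-c|>R}\|\hat v\|^2dx\big)^{1/2}\le\sqrt{2\rho/(\pi R)}+\rho/R$ for $R>0$.
\item[(d)] $|\rho_k(c)-\rho_k(\sigma)|\le|c-\sigma|$ for real $\sigma$.
\end{itemize}
\end{proposition}
\begin{proof}
We have $\|g\|_S=\|(M-cI)S^{1/2}v\|\le\rho$ and $\tau\|v\|^2=-\im(v^HSg)$, which
gives (a). For (b), multiply $T(z)v=Sg+(c-z)Sv$ by $\sqrt{\tau/\pi}K(z)$. Part
(c) follows from (a), (b), Proposition~\ref{prop:basic}(b) and the triangle
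inequality. Part (d) is Weyl's inequality for singular values.
\end{proof}

\section{Perturbation analysis}\label{sec:analysis}

\subsection{Accuracy of the eigenvalues}
The key observation is that a small Euclidean residual forces $\hat u$ to be
concentrated, whatever the rest of the spectrum may be.

\begin{lemma}\label{lem:tail}
If $\lambda$ is real and $\|(H-\lambda S)u\|\le\tau\|u\|$, then for all $s>0$
\[
\int_{|x-\lambda|>s}\|\hat u(x)\|^2dx\le\frac{4\tau\|u\|^2}{\pi s}.
\]
\end{lemma}
\begin{proof}
Let $r=(H-\lambda S)u$ and $B=H-xS$. Then $(\lambda-x)Su=Bu-r$, so
\[
(\lambda-x)K(x)Su=K(x)\begin{bmatrix}B&-\tau I\end{bmatrix}
\begin{bmatrix}u\\ r/\tau\end{bmatrix}.
\]
The matrix $K(x)[B\;\;{-\tau I}]$ has orthonormal rows, because
$K(x)(B^2+\tau^2I)K(x)^H=I$. Hence
$\|\hat u(x)\|^2\le2\tau\|u\|^2/(\pi(x-\lambda)^2)$. It remains to integrate.
\end{proof}

\begin{theorem}\label{thm:match}
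Let $m\ge n$ and $\omega=(m+1)/(m+1-n)$. Let $(\Lambda,U)$ be an eigenblock of
size $k$ of any admissible pair $(H_0,S_0)$.
\begin{itemize}
\item[(a)] If $S_0=S$, there are distinct indices $j_1,\dots,j_k$ with
\[
|\lambda_i-t_{j_i}|\le\frac4\pi\,\omega\,\tau\|u_i\|^2,\qquad i=1,\dots,k.
\]
\item[(b)] If all $|\lambda_i|\le L$, there are distinct indices $j_1,\dots,j_k$ with
\[
|\lambda_i-t'_{j_i}|\le7\,\omega\,\tau\|u_i\|^2,\qquad i=1,\dots,k,
\]
where $t_j'$ is the point of $[-L,L]$ nearest to $t_j$.
\end{itemize}
For $m=2n-1$ the constants $4\omega/\pi$ and $7\omega$ are $8/\pi$ and $14$.
\end{theorem}
\begin{proof}
Let $s_i$ be the asserted bound, $I_i=[\lambda_i-s_i,\lambda_i+s_i]$, and
$\theta=n/(m+1)=1-1/\omega$. In case (b), an index $i$ with $s_i\ge2L$ can be
given any unused $j$ at the end, since $k\le m$. So we may assume $s_i<2L$ in
that case. As $|\lambda_i-t_j'|\le|\lambda_i-t_j|$, it suffices in both cases to
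find distinct $j_i$ with $t_{j_i}\in I_i$.

Put $v_i=S^{-1}S_0u_i$ and $\phi_i=u_i^H(S-S_0)u_i\ge0$. From $0\le S_0\le S$ and
$U^HS_0U=I$ we get
\begin{equation}\label{eq:vi}
\|v_i\|_S\le1,\qquad v_i^HSu_i=1,\qquad\|u_i\|_S^2=1+\phi_i,\qquad
\sum_iSv_iv_i^HS=S_0UU^HS_0\le S .
\end{equation}
Let $a_i=\int_{I_i}\|\hat v_i\|^2dx$ and
$b_i=\int_{\mathbb R\setminus I_i}\|\hat u_i\|^2dx$. We claim that
$a_i\ge\theta$. Split the integral $1=\int\hat v_i^H\hat u_i\,dx$ over $I_i$ and
its complement. The Cauchy--Schwarz inequality gives
\[
1\le\sqrt{a_i(1+\phi_i-b_i)}+\sqrt{(1-a_i)b_i}
\le\frac{a_i+1+\phi_i-b_i}{2}+\sqrt{(1-a_i)b_i}.
\]
This says that $(\sqrt{1-a_i}-\sqrt{b_i})^2\le\phi_i$, so
\[
1-a_i\le\big(\sqrt{b_i}+\sqrt{\phi_i}\big)^2 .
\]
Since $(H-\lambda_iS)u_i=E_{\lambda_i}u_i$, \eqref{eq:E} and Lemma~\ref{lem:tail}
give $b_i\le4\tau\|u_i\|^2/(\pi s_i)$. In case (a), $\phi_i=0$ and
$b_i\le1/\omega$. In case (b), $b_i\le4/(7\pi\omega)$ and
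$\phi_i\le\tau\|u_i\|^2/L<2/(7\omega)$, while $(\sqrt{4/\pi}+\sqrt2)^2<7$. In
both cases $1-a_i\le1/\omega$, which is the claim.

Now take any subfamily of the intervals $I_i$. Let $[a,b]$ be a connected
component of its union, formed by $p$ of the intervals. By \eqref{eq:vi} and
Proposition~\ref{prop:basic}(d), $N(b)-N(a)\ge p\theta$. The closed interval
$[N(a),N(b)]\subset(0,(m+1)\theta)$ therefore contains at least $p$ of the
numbers $\theta,2\theta,\dots,m\theta$. Thus $[a,b]$ contains at least $p$ of the
$t_j$. Summing over the components verifies the hypothesis of Hall's marriage
theorem, which provides the indices $j_i$.
\end{proof}

For $m=n$, part (a) gives a bijection with the constant $4(n+1)/\pi$. Both this
growth and its removal by a longer list are intrinsic to the problem.

\begin{theorem}\label{thm:lower}
Let $n\le m\le2n-1$ and $\tau>0$. Suppose that to every Hermitian-definite pair
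$(H,S)$ of order $n$ one can assign $m$ numbers for which
Theorem~\ref{thm:match}(a) holds with a constant $C_*$ in place of $4\omega/\pi$.
Then
\[
C_*\ge\frac{\lfloor(m+1)/2\rfloor}{m+1-n}\ge\frac{\omega}{3}.
\]
\end{theorem}
\begin{proof}
Let $q=m+1-n\le n$ and $p=\lfloor(m+1)/2\rfloor$. Write $n-q=n_-+n_+$ with
$|n_+-n_-|\le1$, so that $n_\pm+q\ge p$. For $s>0$ take
\[
S=\diag(I_{n_-},I_{n_+},sI_q),\qquad
H=\diag\Big(-\frac\tau sI_{n_-},\frac\tau sI_{n_+},0\Big).
\]
The pairs $(H\pm\diag(0,0,\tau I_q),S)$ are admissible. They have the eigenvalue
$\pm\tau/s$ with multiplicity $n_\pm+q$. Combine the $S$-normalized coordinate
vectors of this eigenspace by the unitary Fourier matrix. The result is an
eigenblock all of whose columns satisfy
\[
\|u\|^2=\frac{n_\pm+q/s}{n_\pm+q}\le1+\frac q{sp}.
\]
The two eigenblocks have $n+q=m+1$ columns in all, so one of the $m$ numbers is
matched to both $\tau/s$ and $-\tau/s$. Hence $\tau/s\le C_*\tau(1+q/(sp))$.
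Letting $s\to0$ gives $C_*\ge p/q$. Finally, $p\ge(m+1)/3$.
\end{proof}

\subsection{Characterization of the stable eigenvalues}
Some of the $t_j$ only reflect the near-nullspace. To recognize them we need a
notion of stability that does not refer to an algorithm. For real $\sigma$ and
$1\le k\le n$, define
\begin{equation}\label{eq:delta}
\delta_k(\sigma)=\inf\big(\|\Lambda-\sigma I\|+\tau\|U\|^2\big),
\end{equation}
where the infimum is over all eigenblocks of size $k$ of all admissible pairs.
Thus $\delta_k(\sigma)$ is small exactly when the data are compatible with $k$
eigenvalues near $\sigma$ whose joint first-order perturbation bound is small. We
show that $\delta_k$ is comparable to the computable function $\rho_k$.

The first lemma is a $\sin\Theta$ theorem. The role of the gap is played by
$\rho_{l+1}(\sigma)$, and $\angle_S$ denotes the angle in the $S$-inner product.

\begin{lemma}\label{lem:sin}
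Let $(\Lambda,U)$ be an eigenblock of an admissible pair, $|\sigma|\le L$ and
$0\le l<n$. Every nonzero $u\in\subspan(U)$ satisfies
\[
\sin\angle_S\big(u,\mathcal V_l(\sigma)\big)\le
\frac{\|\Lambda-\sigma I\|}{\rho_{l+1}(\sigma)}
+\sqrt{\frac{2\tau\|U\|^2}{\rho_{l+1}(\sigma)}} .
\]
\end{lemma}
\begin{proof}
Let $\rho=\rho_{l+1}(\sigma)$, and let $w$ be $S$-orthogonal to
$\mathcal V_l(\sigma)$ with $\|w\|_S=1$. Put $y=K(\sigma)^HSw$. Then
$\|y\|_S=\|(M-\sigma I)^{-H}S^{1/2}w\|\le1/\rho$. The imaginary part of
$y^HT(\sigma)^Hy=y^HSw$ gives $\tau\|y\|^2\le1/\rho$. For $u=U\xi$ we have
\[
w^HSu=y^HT(\sigma)U\xi
=y^HS_0U(\Lambda-\sigma I)\xi+y^H(E_\sigma-\ii\tau I)U\xi .
\]
Here $\|U^HS_0y\|\le\|y\|_S$ and $\|\xi\|\le\|u\|_S$ because $S_0\le S$, and
$\|E_\sigma-\ii\tau I\|\le\sqrt2\,\tau$ by \eqref{eq:E}. Maximizing
$|w^HSu|/\|u\|_S$ over $w$ proves the lemma.
\end{proof}

The second lemma shows that, at any one point, a Hermitian perturbation can
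imitate the imaginary shift.

\begin{lemma}\label{lem:herm}
If $D$ is a square matrix with $\im D\le0$, there is a Hermitian $E$ with
$\|E\|\le\tau$ and $\|(D+E)^{-1}\|\le20/(3\tau)$.
\end{lemma}
\begin{proof}
Let $\alpha=\tau/2$ and $X=I+2\ii\alpha(D-\ii\alpha I)^{-1}$. Take a polar
decomposition $X=WQ$ with $W$ unitary and $Q\ge0$. Write
$-W=\sum_le^{\ii\phi_l}\Pi_l$, with spectral projectors $\Pi_l$ and
$\phi_l\in[0,2\pi)$. Let $\phi_*=2\arctan\frac12$, so that $\cos\phi_*=3/5$, and
let $\psi_l$ be the point of $[\phi_*,2\pi-\phi_*]$ nearest to $\phi_l$. Define
\[
E=-\alpha\sum_l\cot(\psi_l/2)\Pi_l,\qquad
V=\sum_le^{\ii\psi_l}\Pi_l=I-2\ii\alpha(E+\ii\alpha I)^{-1}.
\]
Then $\|E\|\le2\alpha=\tau$. The matrix
$W^H(X-V)=Q+\sum_le^{\ii(\psi_l-\phi_l)}\Pi_l$ has real part at least $\frac35I$,
so $\|(X-V)^{-1}\|\le5/3$. On the other hand,
\[
X-V=2\ii\alpha(E+\ii\alpha I)^{-1}(D+E)(D-\ii\alpha I)^{-1}.
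\]
The two inverses on the right have norm at most $1/\alpha$. Therefore $D+E$ is
nonsingular and $\|(D+E)^{-1}\|\le2\alpha\cdot\frac53\cdot\alpha^{-2}=20/(3\tau)$.
\end{proof}

\begin{theorem}\label{thm:two}
Let $|\sigma|\le L$, $1\le k\le n$ and $\rho=\rho_k(\sigma)$.
\begin{itemize}
\item[(a)] Every eigenblock of size $k$ of every admissible pair satisfies
$\|\Lambda-\sigma I\|+\tau\|U\|^2\ge\rho/2$.
\item[(b)] There is a Hermitian $E$ with $\|E\|\le\tau$ such that $(H+E,S)$ has
an eigenblock of size $k$ with $\|\Lambda-\sigma I\|\le30\rho$ and
$\tau\|U\|^2\le400\rho$.
\end{itemize}
Consequently, $\frac12\rho_k(\sigma)\le\delta_k(\sigma)\le430\rho_k(\sigma)$.
\end{theorem}
\begin{proof}
(a) Some nonzero $u\in\subspan(U)$ is $S$-orthogonal to
$\mathcal V_{k-1}(\sigma)$. Lemma~\ref{lem:sin} and the inequality
$\sqrt{2x}\le\frac12+x$ give
$1\le\frac12+(\|\Lambda-\sigma I\|+\tau\|U\|^2)/\rho$.

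(b) Let $h=30\rho$ and $z=\sigma+\ii h$. Apply Lemma~\ref{lem:herm} to $D=H-zS$
and put $G=(H+E-zS)^{-1}$. Let $(\lambda_l,u_l)$ be the eigenpairs of $(H+E,S)$,
with $S$-orthonormal $u_l$. Then $G=\sum_lu_lu_l^H/(\lambda_l-z)$, and
\begin{equation}\label{eq:imG}
hG^HSG=\im G=\sum_l\frac{h\,u_lu_l^H}{(\lambda_l-\sigma)^2+h^2}\le\frac{20}{3\tau}I .
\end{equation}
Take $v\in\mathcal V_k(\sigma)$ with $\|v\|_S=1$, and let $g=S^{-1}T(\sigma)v$.
Then $(H+E-\sigma S)v=Sg+(E+\ii\tau I)v$. Using $\|GSg\|_S\le\|g\|_S/h$,
\eqref{eq:imG} and Proposition~\ref{prop:sing}(a), we obtain
\[
\|G(H+E-\sigma S)v\|_S\le\frac\rho h+\sqrt{\frac{20}{3\tau h}}\,\sqrt2\,\tau\|v\|
\le\frac1{30}+\frac23<\frac1{\sqrt2}.
\]
The matrix $G(H+E-\sigma S)$ multiplies $u_l$ by
$(\lambda_l-\sigma)/(\lambda_l-z)$. This factor has modulus at least $1/\sqrt2$
when $|\lambda_l-\sigma|\ge h$. The span of those $u_l$ therefore meets
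$\mathcal V_k(\sigma)$ only in $0$, and at least $k$ eigenvalues satisfy
$|\lambda_l-\sigma|<h$. Let $U$ consist of $k$ of their eigenvectors. By
\eqref{eq:imG}, $UU^H/(2h)\le\frac{20}{3\tau}I$, that is,
$\tau\|U\|^2\le400\rho$.
\end{proof}

In particular, $\rho_1(t_j)$ tells the two kinds of $t_j$ apart. If $t_j$ is
within $C\tau\|u\|^2$ of an exact eigenvalue $\lambda\in[-L,L]$, then
$\rho_1(t_j)\le(C+2)\tau\|u\|^2$ by part (a) and Proposition~\ref{prop:sing}(d).
Conversely, if $\rho_1(t_j)$ is small, part (b) shows that the data cannot
exclude a well-conditioned eigenvalue near $t_j$.

\section{A stable spectrum of $n$ intervals}\label{sec:stable}
The infimum in \eqref{eq:delta} may be approached by different pairs for
different $\sigma$ and $k$. It is therefore not clear that the stable eigenvalues
of all admissible pairs fit into one spectrum of size $n$. We now show that they
do.

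\begin{theorem}\label{thm:stable}
Stage 2 of Algorithm~\ref{alg} returns exactly $n$ pairs $(c_j,R_j)$. Let
$d_k(\sigma)$ be the $k$th smallest of the numbers $|c_j-\sigma|+R_j$. For all
real $\sigma$ and $1\le k\le n$,
\begin{equation}\label{eq:drho}
\tfrac15\rho_k(\sigma)\le d_k(\sigma)\le1924\,\rho_k(\sigma).
\end{equation}
Consequently, for $|\sigma|\le L$,
\begin{equation}\label{eq:ddelta}
\tfrac1{2150}\,\delta_k(\sigma)\le d_k(\sigma)\le3848\,\delta_k(\sigma).
\end{equation}
\end{theorem}

The upper bound in \eqref{eq:ddelta} says that no stable cluster of any
admissible pair is missed. The lower bound says that every cluster in the list is
realized, with its multiplicity, by an admissible pair. There is no conflict with
Theorem~\ref{thm:lower}, because $\delta_k$ uses the joint condition number
$\|U\|^2$ of a cluster.

The proof needs three lemmas. Let $L^2=L^2(\mathbb R;\mathbb C^n)$, with norm
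$\|\cdot\|_2$. Let $\mathcal H_+$ and $\mathcal H_-$ be the Hardy spaces of the
upper and lower half-planes, so that $L^2=\mathcal H_+\oplus\mathcal H_-$, and
let $P_\pm$ be the orthogonal projectors onto them \cite{garnett}. Define
\[
\Theta(z)=I+2\ii\tau K(z)\quad(\im z\ge0),\qquad
\check v(z)=\sqrt{\tau/\pi}\,(H-zS+\ii\tau I)^{-1}Sv\quad(\im z\le0).
\]
For real $x$, the matrix $\Theta(x)=T(x)^HT(x)^{-1}$ is unitary and
$\Theta(x)^H\hat v(x)=\check v(x)$. By the maximum principle $\|\Theta(z)\|\le1$.
The functions $\hat v$ and $\check v$ are rational and vanish at infinity, so
$\hat v\in\mathcal H_+$ and $\check v\in\mathcal H_-$.

\begin{lemma}\label{lem:model}
With $\mathcal K=\{\hat v:v\in\mathbb C^n\}$, there is an orthogonal
decomposition $L^2=\mathcal H_-\oplus\mathcal K\oplus\Theta\mathcal H_+$.
\end{lemma}
\begin{proof}
The space $\Theta\mathcal H_+$ is a closed subspace of $\mathcal H_+$. A function
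$f\in\mathcal H_+$ is orthogonal to it if and only if
$f_-=\Theta^Hf\in\mathcal H_-$. Every $\hat v$ has this property. Conversely, let
$f$ have it, and consider
\[
p(x)=\frac{T(x)f(x)-T(\ii)f(\ii)}{x-\ii}
=T(\ii)\frac{f(x)-f(\ii)}{x-\ii}-Sf(x).
\]
The second form shows that $p\in\mathcal H_+$. Since
$T(x)f(x)=(H-xS+\ii\tau I)f_-(x)$, the first form shows that $p\in\mathcal H_-$.
Hence $p=0$, so $T(x)f(x)$ is constant and $f\in\mathcal K$.
\end{proof}

\begin{lemma}\label{lem:carleson}
Let $\Gamma_j$ be the upper semicircles whose diameters are disjoint real
intervals $I_j$. Then
$\sum_j\int_{\Gamma_j}\|f(z)\|^2|dz|\le16\|f\|_2^2$ for all $f\in\mathcal H_+$.
The same holds for the lower semicircles and $\mathcal H_-$.
\end{lemma}
\begin{proof}
Let $I_j=[c-R,c+R]$. To $z=c+Re^{\ii\phi}\in\Gamma_j$ assign
$x=c+R(1-2\phi/\pi)\in I_j$. Then $|dz|=\frac\pi2|dx|$. Also
$|x-\re z|\le\im z$, by symmetry and because
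$0\le\cos\phi-1+2\phi/\pi\le\sin\phi$ on $[0,\pi/2]$.

The value $\|f(z)\|$ is at most the Poisson integral of $\|f(\cdot)\|$ at $z$.
Raise the Poisson kernel to its maximum $1/(\pi\im z)$ on the segment between
$\re z$ and $x$. The new kernel has mass at most $1+1/\pi$, and its nonempty
superlevel sets are intervals containing $x$. Hence
$\|f(z)\|\le(1+1/\pi)f^*(x)$, where $f^*$ is the uncentered Hardy--Littlewood
maximal function of $\|f(\cdot)\|$. The uncentered maximal operator has norm
$1+\sqrt2$ on $L^2(\mathbb R)$ \cite{gm}. The lemma follows, since the $I_j$ are
disjoint and $\frac\pi2(1+1/\pi)^2(1+\sqrt2)^2<16$.
\end{proof}

The next lemma is the main step. It says that multiplicities found at well
separated places add up, with a separation that does not depend on the number of
places.

\begin{lemma}\label{lem:pack}
Let $I_j=[c_j-R_j,c_j+R_j]$ be finitely many disjoint intervals contained in
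$J=[\sigma-r,\sigma+r]$, and suppose that $R_j\ge128\rho_{k_j}(c_j)$. Then
$k=\sum_jk_j$ satisfies $k\le n$ and $\rho_k(\sigma)\le5r$.
\end{lemma}
\begin{proof}
Let $\beta=128^{-1/2}+4/128<0.12$, and let $\Gamma_j^\pm$ be the upper and lower
semicircles on $I_j$. Take any $v_j\in\mathcal V_{k_j}(c_j)$ and put
$g_j=S^{-1}T(c_j)v_j$. Proposition~\ref{prop:sing}(b), and the same calculation
in the lower half-plane, give
\[
(c_j-z)\hat v_j(z)=\sqrt{\tau/\pi}\,v_j-\hat g_j(z),\qquad
(c_j-z)\check v_j(z)=\sqrt{\tau/\pi}\,\Theta(\bar z)^Hv_j-\check g_j(z).
\]
On the semicircles $|c_j-z|=R_j$, and
$\|\hat g_j\|_2=\|\check g_j\|_2=\|g_j\|_S$. Apply Lemma~\ref{lem:carleson} with
one semicircle to $\hat g_j$ and $\check g_j$, and use
Proposition~\ref{prop:sing}(a). This yields
\begin{equation}\label{eq:arc}
\max\big\{\|\hat v_j\|_{L^2(\Gamma_j^+)},\|\check v_j\|_{L^2(\Gamma_j^-)}\big\}
\le\frac{\sqrt{\tau R_j}\,\|v_j\|+4\|g_j\|_S}{R_j}\le\beta\|v_j\|_S .
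\end{equation}

Let $f$ equal $\hat v_j$ on $I_j$ for each $j$ and vanish elsewhere, and let
$\nu^2=\sum_j\|v_j\|_S^2$. By Propositions~\ref{prop:basic}(b)
and~\ref{prop:sing}(c),
\begin{equation}\label{eq:fnorm}
(1-\beta^2)\nu^2\le\|f\|_2^2\le\nu^2 .
\end{equation}
We show that $f$ is close to $\mathcal K$. For a rational
$\varphi\in\mathcal H_-$, the row vector $\varphi(\bar z)^H$ is analytic in the
closed upper half-plane. By Cauchy's theorem, the Cauchy--Schwarz inequality,
Lemma~\ref{lem:carleson} and \eqref{eq:arc},
\[
\Big|\int_{\mathbb R}\varphi^Hf\,dx\Big|
=\Big|\sum_j\int_{\Gamma_j^+}\varphi(\bar z)^H\hat v_j(z)\,dz\Big|
\le4\|\varphi\|_2\,\beta\nu .
\]
Such $\varphi$ are dense in $\mathcal H_-$, so $\|P_-f\|_2\le4\beta\nu$. The
function $\Theta^Hf$ equals $\check v_j$ on $I_j$, and the same argument with the
lower semicircles gives $\|P_+\Theta^Hf\|_2\le4\beta\nu$. Let $\hat w$ be the
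orthogonal projection of $f$ onto $\mathcal K$. Lemma~\ref{lem:model} and
\eqref{eq:fnorm} imply
\begin{equation}\label{eq:w}
\|w\|_S^2=\|f\|_2^2-\|P_-f\|_2^2-\|P_+\Theta^Hf\|_2^2
\ge(1-33\beta^2)\nu^2\ge\tfrac12\nu^2 .
\end{equation}
The linear map $(v_j)_j\mapsto w$ is therefore injective. Its range
$\mathcal W\subset\mathbb C^n$ has dimension $k$, so $k\le n$.

Since $f$ is supported in $J$, \eqref{eq:fnorm} and \eqref{eq:w} also give
\[
\|w\|_S^2=\int_J\hat w^Hf\,dx\le\|\hat w\|_{L^2(J)}\,\sqrt2\,\|w\|_S .
\]
Thus $\int_J\|\hat w\|^2dx\ge\frac12\|w\|_S^2$ for all $w\in\mathcal W$. The
function $\im(w^HSK(z)Sw)$ is bounded and harmonic in the upper half-plane, with
boundary values $\pi\|\hat w(x)\|^2$. By Poisson's formula,
\[
\im\big(w^HSK(\sigma+\ii r)Sw\big)
=\int_{\mathbb R}\frac{r\,\|\hat w(x)\|^2}{(x-\sigma)^2+r^2}\,dx
\ge\frac{\|w\|_S^2}{4r}.
\]
Hence $\|(M-(\sigma+\ii r)I)^{-1}q\|\ge\|q\|/(4r)$ for all $q$ in the
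$k$-dimensional space $S^{1/2}\mathcal W$. The $k$th smallest singular value of
$M-(\sigma+\ii r)I$ is then at most $4r$, and Weyl's inequality gives
$\rho_k(\sigma)\le5r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Let $\mathcal E$ be any nonempty set of entries of $\mathcal L$. Select the entry
of $\mathcal E$ that was appended last, and let $(t,k',R)$ be the triple that
produced it. Just after it was appended, all entries of $\mathcal E$ were
present, and at most $k'$ entries had their centers in $[t-2R,t+2R]$. Delete from
$\mathcal E$ the entries with centers in this interval, and repeat until nothing
is left. An entry selected later has radius at most $R$ and center more than $2R$
away from $t$. The selected intervals $[t-R,t+R]$ are therefore disjoint. They
satisfy $R=128\rho_{k'}(t)$, and their numbers $k'$ sum to at least the original
size of $\mathcal E$.

Taking $\mathcal E=\mathcal L$, Lemma~\ref{lem:pack} shows that $\mathcal L$ has
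at most $n$ entries. A triple with $k=n$ forces at least $n$. Next let
$\mathcal E$ consist of $k$ entries with $|c_j-\sigma|+R_j\le d_k(\sigma)$. The
selected intervals lie in $[\sigma-d_k(\sigma),\sigma+d_k(\sigma)]$, so the lemma
gives $\rho_k(\sigma)\le5d_k(\sigma)$.

For the upper bound, take $v\in\mathcal V_1(\sigma)$ with $\|v\|_S=1$. Since
$((2\pi)^{-1/2}+\frac14)^2<\frac12$, Proposition~\ref{prop:sing}(c) shows that
more than half of $\int\|\hat v\|^2dx$ comes from
$|x-\sigma|\le4\rho_1(\sigma)$. By Proposition~\ref{prop:basic}(d), $N$ increases
by more than $\frac12=n/(m+1)$ on this interval. Hence some $t=t_j$ satisfies
$|t-\sigma|\le4\rho_k(\sigma)$, and
$R=128\rho_k(t)\le640\rho_k(\sigma)$ by Proposition~\ref{prop:sing}(d). After the
triple $(t,k,R)$ has been processed, at least $k$ entries have center within $2R$
of $t$ and radius at most $R$. Thus
$d_k(\sigma)\le4\rho_k(\sigma)+3R\le1924\rho_k(\sigma)$. This proves
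\eqref{eq:drho}, and \eqref{eq:ddelta} follows from Theorem~\ref{thm:two}.
\end{proof}

We add three remarks on computation.

\begin{remark}{\rm
The analysis shows what a Euclidean residual test, such as the one in
\cite{psdid}, certifies. Suppose that $\lambda$ is real, $\|u\|_S=1$ and
$\|Hu-\lambda Su\|\le\tau\|u\|$. The pair $(H,S)$ need not have an eigenvalue
near $\lambda$; see Example~\ref{eg:trunc}. But by Lemma~\ref{lem:tail} and
Proposition~\ref{prop:basic}(d), $\lambda$ is within $\frac8\pi\tau\|u\|^2$ of
one of the numbers $t_1,\dots,t_{2n-1}$, however $(\lambda,u)$ was obtained.
}\end{remark}

\begin{remark}{\rm
The numbers $\rho_l(\sigma)^2$ are the eigenvalues of the Hermitian-definite pair
$(T(\sigma)^HS^{-1}T(\sigma),S)$, and its first $k$ eigenvectors span
$\mathcal V_k(\sigma)$. They can be computed by PSD-id with the positive definite
preconditioner $K(\sigma)SK(\sigma)^H$. If $\rho_i<\rho_{i+1}$, the positive
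preconditioned eigenvalues in \cite[Theorem~3.2]{psdid} are $1-\rho_i^2/\rho_l^2$
for $l>i$. The asymptotic factor $\Delta$ of that theorem is then at most
$(\rho_i/\rho_{i+1})^2$. By Theorem~\ref{thm:stable}, this ratio is determined up
to absolute constants by the stable spectrum.
}\end{remark}

\begin{remark}{\rm
Stage 2 uses $2n-1$ singular value decompositions, and its constants have not
been optimized. Its main purpose is to prove that a stable spectrum exists. In
practice, stage 1 together with a few of the numbers $\rho_k(t_j)$ is cheaper and
has better constants.
}\end{remark}

\section{Examples}\label{sec:ex}
The following examples are worked out analytically. In all of them $S$ is exact,
and $e_l$ denotes the $l$th coordinate vector.

\begin{example}\label{eg:trunc}{\rm
Truncation can fail for every threshold. For $0<\tau\le\frac12$ let
\[
S=\diag(1,\tau^2,\tau^3),\qquad
H_0=\begin{bmatrix}1&0&-1\\0&-\tau^2&0\\-1&0&1\end{bmatrix},\qquad
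H=H_0+\tau(e_1e_2^H+e_2e_1^H).
\]
The exact eigenvalues are $-1$, $0$ and $1+\tau^{-3}$. The eigenvalue $0$ is
simple and well separated, and its eigenvector has $\|u\|^2<2$. Truncation
retains a leading block of $(H,S)$. The block of order one has the eigenvalue
$1$, and the block of order two has the eigenvalues $\pm\sqrt2$. An eigenvalue of
the full pair in $[-\frac12,\frac12]$ would be a zero of the Schur complement
\[
\Big(\frac1{1+\lambda}-\lambda\Big)+\Big(1-\frac1{1-\lambda\tau^3}\Big),
\]
which is at least $\frac16-\frac18$ there. So every threshold, even one chosen
with hindsight, misses the eigenvalue $0$ by more than $\frac12$. By
Theorem~\ref{thm:match}, one of the five numbers $t_j$ is within $16\tau/\pi$ of
it.
}\end{example}

\begin{example}{\rm
Real shifts cannot replace the imaginary one. Fix a real $\alpha$ and
$\beta\ge0$, and regularize the data to $(H+\alpha\tau I,S+\beta\tau I)$. Take
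$S=\diag(1,\tau)$, $H_0=\diag(0,-\alpha\tau)$ and
$H=H_0+\tau(e_1e_2^H+e_2e_1^H)$. The exact eigenvalue $0$ has $\|u\|=1$. The two
regularized eigenvalues have sum $\alpha\tau/(1+\beta\tau)$ and product
$-\tau/((1+\beta)(1+\beta\tau))$. As $\tau\to0$ they equal
$\pm\sqrt{\tau/(1+\beta)}+O(\tau)$.
}\end{example}

\begin{example}{\rm
The square root in Lemma~\ref{lem:sin} is unavoidable. Let $H=\diag(0,\tau)$ and
$S=\diag(1,\tau)$ with $\tau$ small, so that $\rho_2(0)=\sqrt2$. The admissible
pairs $(H\pm\tau(e_1e_2^H+e_2e_1^H),S)$ have the eigenvalue $-\tau+O(\tau^2)$,
with eigenvectors $e_1\mp e_2+O(\tau)$. The $S$-angle between these two vectors
is $(2+o(1))\sqrt\tau$, and the data cannot distinguish them.
}\end{example}

\begin{example}{\rm
The real and imaginary parts of the eigenvalues of $(H-\ii\tau I,S)$ cannot serve
as the centers and radii in Theorem~\ref{thm:stable}. Let $A$ be upper triangular
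with ones on the diagonal and twos above it, and let $e$ be the vector of ones.
Put $M=-\ii(A+I/n)$. Then $-\im M=ee^H+I/n>0$, so $M$ arises from the data
$S=\tau(-\im M)^{-1}$ and $H=S^{1/2}(\re M)S^{1/2}$. All its eigenvalues equal
$-\ii(1+1/n)$. However, $A^{-1}=DAD$ with $D=\diag(1,-1,1,\dots)$, and
$\|A\|\ge e^HAe/n=n$. Hence $\rho_1(0)\le2/n$, and the eigenvalues overestimate
it by a factor of more than $n/2$.
}\end{example}

\section{Conclusion}\label{sec:conclusion}
A common near-nullspace does not limit the accuracy with which the eigenvalues of
a Hermitian-definite pair can be listed from perturbed data. An inertia count
with an imaginary shift gives fewer than $2n$ numbers that meet every first-order
perturbation bound up to a small absolute factor, within a prescribed interval
when $S$ is inexact. The singular values of the corresponding shift-and-invert
operator identify the stable eigenvalues, and up to absolute constants these form
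one spectrum of $n$ intervals shared by all admissible pairs. A rounding error
analysis, numerical tests on electronic structure problems, and smaller constants
in Theorem~\ref{thm:stable} remain for future work.

\end{document}
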